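# Thermal Efficiency of Quantum Generators at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loomis and Crutchfield showed that a quantum generator of a stochastic process attains the Landauer work rate $W_q$ when infinitely many copies run in parallel. We study the least mean work for $N$ copies at a prescribed infidelity $\epsilon$, measured on a purified stationary input. For generators with one Kraus operator per symbol, which include theirs, this work is $NW_q+(\sqrt{2V}+o(1))\sqrt{N\ln(1/\epsilon)}$ when $\ln N\ll\ln(1/\epsilon)\ll N$, with $V$ an explicit variance. If $V>0$, we also find the exact work rate at $\epsilon=e^{-Nr}$ for all $r$ up to a critical value. At zero error, such a generator can extract work if and only if its measurement effects are linearly dependent. For arbitrary finite quantum generators, $V$ becomes a quantum Fisher information, and we determine the second-order coefficient to within a factor $\pi/\sqrt2$.

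---

This Letter asks how much of the thermodynamic advantage of quantum memory compression survives when finitely many simulators must meet a given accuracy.

In computational mechanics, a classical generator of a stochastic process has a work cost $W_\mu$ per symbol, which a single copy can attain [1]. Loomis and Crutchfield [2] proved that the quantum implementation of a predictive generator attains a rate $W_q\le W_\mu$ in the limit of infinitely many copies. For $N$ copies and error $\epsilon$, they bounded the excess over $NW_q$ by $O(\sqrt{N\ln(1/\epsilon)})$. Their single-shot upper bound diverges as $\epsilon\to0$. Later work extended the asymptotic formula to nonpredictive generators and to agents, and studied when it saturates the Second Law [3–5].

Quantum thermodynamics offers two kinds of finer result. When work may not fluctuate, the cost of a channel is a smooth max-entropy [6,7], whose second-order expansion is known [8]. Fluctuating work can be cheaper on average, and recent protocols exploit this at leading order [9]. For mean work, Aksak and Turgut [10] and Bedingham and Maroney [11] showed that exact single-copy implementations can cost more than Landauer's bound. Douglas [12] related the entropy cost of exact implementation to a privacy funnel, with a matching smoothed version. Error exponents have also been studied for extracting work from states [13]. We know of no earlier matching bounds on the excess mean work of many approximate copies of a generator.

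We supply such bounds by relating the work a generator extracts to the private randomness in its output. They give the sharp constant in the error term of Ref. [2], and they extend its asymptotic formula to an exact trade-off between work and accuracy. Proofs are in the Supplementary Materials (SM).

**Generators and processes.** Logarithms are natural, and work is in units of $k_BT$. A *quantum generator* is a channel $\mathcal T$ from a $d$-dimensional memory $S$ to $O=S'X$, the updated memory and a classical symbol from a finite alphabet. We fix a full-rank stationary memory state $\rho$ and assume that every symbol has positive probability. The Landauer rate is
$$W_q=\mathrm H[\rho]-\mathrm H[\mathcal T(\rho)] .$$

We call a generator *pure* if it has one Kraus operator per symbol:
$$\mathcal T(\sigma)=\sum_xK_x\sigma K_x^\dagger\otimes|x\rangle\langle x| .$$
Its *effects* are $E_x=K_x^\dagger K_x$. The implementations of Ref. [2], called q-machines, are pure. For a predictive generator with update rule $f$, they satisfy
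$$K_x|\psi_s\rangle=e^{i\phi_{xs}}\sqrt{\Pr(x|s)}\,|\psi_{f(s,x)}\rangle ,$$
where the signal states $\psi_s$ span the memory. The corresponding classical cost is $W_\mu=-\mathrm H[X|S']$.

**Physical implementations.** We use the model of Ref. [11]. A *protocol* applies a unitary to $N$ memories, $N$ blank tape cells, an auxiliary system, and a bath, all initially uncorrelated. The auxiliary and the bath have any finite dimension. Only the bath carries energy, and it starts in its Gibbs state. On input $\rho^{\otimes N}$, the auxiliary's marginal state must be restored. The work $W$ is the mean energy gained by the bath.

Let a reference $R$ purify $\rho$, and let $\omega$ be the state of $RO$ after $\mathcal T$ acts. A protocol that produces $\tilde\omega$ has *error* $1-F(\tilde\omega,\omega^{\otimes N})$, where $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. The erasure procedure used in Ref. [2] likewise preserves correlations with a reference [6]. A weaker criterion is treated below.

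Let $W_N(\epsilon)$ be the infimum of $W$ over protocols with error at most $\epsilon$, and write $L=\ln(1/\epsilon)$. The *moderate regime* is
$$N\to\infty,\qquad L/\ln N\to\infty,\qquad L/N\to0 .$$
It contains the choice $\epsilon=2^{-\sqrt N}$ made in Ref. [2].

**Quantum implementations.** For a pure generator, symbol $x$ has probability $p_x=\mathrm{Tr}\,\rho E_x$. It leaves the reference in the state $\rho_x=(\sqrt\rho E_x\sqrt\rho)^{\mathsf T}/p_x$, transposed in an eigenbasis of $\rho$. Define
$$Q_\theta(\sigma)=\mathrm{Tr}\Big[\big(\rho^{-\frac{\theta}{2(1+\theta)}}\sigma\rho^{-\frac{\theta}{2(1+\theta)}}\big)^{1+\theta}\Big],\qquad \Lambda(\theta)=\sum_xp_x\ln Q_\theta(\rho_x),$$
$$V=\sum_xp_x\Big(\mathrm{Tr}\,\rho_x(\ln\rho_x-\ln\rho)^2-D(\rho_x\|\rho)^2\Big),\tag{1}$$
where $D$ is the relative entropy.

**Theorem 1.** *Consider a pure generator.*

*(a) In the moderate regime,*
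$$W_N(\epsilon)=NW_q+\big(\sqrt{2V}+o(1)\big)\sqrt{N\ln(1/\epsilon)} .\tag{2}$$

*(b) If $V>0$, then $r_c=\Lambda'(1)-\Lambda(1)$ is positive, and for $0<r\le r_c$,*
$$\lim_{N\to\infty}\frac{W_N(e^{-Nr})}{N}=\min_{0<\theta\le1}\frac{\Lambda(\theta)+r}{\theta}-\mathrm H[X] .\tag{3}$$

For small $r$, the rate (3) equals $W_q+\sqrt{2Vr}+O(r)$. The asymptotic formula of Ref. [2] is therefore the endpoint of this curve.

The variance in the smooth max-entropy expansion [8] exceeds $V$ by the variance of $\ln p_x+D(\rho_x\|\rho)$ over $x$. Our protocol avoids that term by letting the work depend on the emitted symbols.

At zero error, the single-shot bound of Ref. [2] can be replaced by an equality. Here $x$ ranges over words of length $N$, and $E_x$ and $p_x$ are the corresponding products.

**Theorem 2.** *Consider a pure generator.*

*(a) For every $N$,*
$$W_N(0)=-\sup\Big\{\mathrm I[X:C]\;:\;\sum_xE_x\otimes\beta_x=\mathbb 1\otimes\tau\Big\}.\tag{4}$$
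*The supremum is over states $\beta_x,\tau$ of a finite system $C$, and the mutual information is that of the ensemble $\{p_x,\beta_x\}$.*

*(b) If the effects are linearly independent, then $W_N(0)=0$ for all $N$. Otherwise $W_1(0)<0$. In either case, $W_1(0)\le2\ln d-\mathrm H[X]$.*

*(c) For fixed $N$, $W_N(\epsilon)\to W_N(0)$ as $\epsilon\to0$. There is also a finite $r_0$ such that $W_N(e^{-Nr})-W_N(0)\to0$ as $N\to\infty$, for every $r>r_0$.*

Equation (4) is a perfect-privacy problem [14]. We regard it, and the continuity at fixed $N$, as versions for generators of the relation in Ref. [12]. What we add is the dichotomy (b) and control that is uniform in $N$.

**General implementations.** Other generators, such as those of Ref. [4], need several Kraus operators per symbol. On $R\otimes\operatorname{supp}\omega_O$, set $M=\ln\rho_R-\ln\omega_O$. With $\lambda_i$ the eigenvalues of $\omega$ and $M_{ij}$ taken in its eigenbasis, define
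$$V=\frac12\sum_{\lambda_i+\lambda_j>0}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}|M_{ij}|^2,\qquad \mathcal F(t)=F\big(\omega,e^{-itM}\omega e^{itM}\big).\tag{5}$$
This $V$ is a quarter of the quantum Fisher information of $\omega$ with respect to $M$. It agrees with (1) for pure generators. It vanishes exactly when $[M,\omega]=0$, as it does for classical generators.

**Theorem 3.** *Consider any quantum generator.*

*(a) In the moderate regime,*
$$\frac2\pi\sqrt V-o(1)\le\frac{W_N(\epsilon)-NW_q}{\sqrt{N\ln(1/\epsilon)}}\le\sqrt{2V}+o(1).\tag{6}$$

*(b) For $0<r\le\infty$, let*
$$\Gamma(r)=\frac\pi2\int_{-\infty}^{\infty}\frac{\min\{-\ln\mathcal F(t),\,r/2\}}{\cosh\pi t-1}\,dt ,$$
*which is positive if and only if $V>0$. Then, for finite $r$ and for every $N$ respectively,*
$$\liminf_{N\to\infty}\frac{W_N(e^{-Nr})}N\ge W_q+\Gamma(r),\qquad \lim_{\epsilon\to0}\frac{W_N(\epsilon)}N\ge W_q+\Gamma(\infty).$$

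Thus, when $V>0$, an excess cost of the kind found in Refs. [10,11] persists per copy, however many copies are processed together.

**Markov Generators.** For a Markov chain, $W_\mu=0$. Consider a coin that flips with probability $q\notin\{0,\frac12,1\}$. Its phase-free q-machine has $E_x=|x\rangle\langle x|$, and $\rho$ has eigenvalues $\ell_\pm=\frac12\pm\sqrt{q(1-q)}$. Then
$$\Lambda(\theta)=(1+\theta)\ln\big(\ell_+^{1/(1+\theta)}+\ell_-^{1/(1+\theta)}\big),\qquad V=\ell_+\ell_-\ln^2(\ell_+/\ell_-).$$
At $q=0.1$, the work rate rises from $W_q\approx-0.193$ to about $-0.057$ at $r_c\approx0.049$. At zero error it is $0$.

Other chains need no parallelism. Take $m\ge2$ distinct qubit bases, and use their $2m$ vectors as both states and symbols, with $K_x=|x\rangle\langle x|/\sqrt m$. Letting $C$ record the basis in (4) gives $W_1(0)=W_q=-\ln m$. One qubit then has an arbitrarily large work advantage over the classical implementation of the same chain, at zero error.

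**Nemo Generator.** One might ask only that the signal states be processed correctly. Let $W^{\rm sig}_N(\epsilon)$ be the cost when the error is one minus the output fidelity on signal inputs, averaged over the stationary distribution.

**Proposition 4.** *Consider a q-machine with all $\phi_{xs}=0$. Suppose that $\langle\psi_{f(s,x)}|\psi_{f(\hat s,x)}\rangle>0$ whenever both $s$ and $\hat s$ can emit $x$. Then, for a constant $c$ depending only on the generator,*
$$W_N(cN\sqrt\epsilon)\le W_N^{\rm sig}(\epsilon)\le W_N(\epsilon).$$

For these generators, the weaker criterion lowers the coefficient in (2) at most to $\sqrt V$. The hypothesis holds for all phase-free Markov generators. It also holds for the phase-free Nemo generator of Ref. [2], whose overlaps are all positive.

Two effects summing to $\mathbb 1$ are linearly dependent only if the symbols are independent and identically distributed. So Theorem 2 applies to Nemo with independent effects. One of its states is entered on both symbols, which makes $W_\mu<0$. Hence
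$$\lim_{\epsilon\to0}W_N^{\rm sig}(\epsilon)/N=0>W_\mu\ge W_q\qquad\text{for every }N.$$
For this generator, exchanging the limits $N\to\infty$ and $\epsilon\to0$ turns the quantum advantage into a strict disadvantage.

**Closing Remarks.** For pure generators, we found the exact second-order cost of accuracy and, when $V>0$, the exact work rate up to a critical error exponent. For all generators, a quantum Fisher information fixes the second-order term up to a constant factor.

We have not determined the rate for $r_c<r\le r_0$, nor closed the gap in (6) for generators that are not pure. As in Ref. [2], blank tape is free, and bath size and duration are unrestricted.

---

# Supplementary Materials

These sections convert work into entropy, collect the tools we use, and prove the results in turn. Constants in $O(\cdot)$ depend only on the generator unless noted. In $N$-copy arguments, $x$ is a word, and $\rho$, $\rho_x$, $E_x$, $p_x$, and $\omega$ are products. The quantities $W_q$, $\Lambda$, $V$, $\mathcal F$, and $\mathrm H[X]$ always refer to one copy. Throughout, $\epsilon\le1/4$.

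## I. Energy accounting

Let $B$ be the auxiliary together with the bath, in initial state $\tau$, and let $B'$ be the same system afterward. Let $C$ purify $B$, with $\tau_C$ of full rank. A protocol ends in a pure state $\Psi$ of $ROB'C$. It never touches $R$ or $C$, so
$$\Psi_{RC}=\rho\otimes\tau .\tag{S1}$$
A Gibbs state gains at least as much energy as entropy. Since the auxiliary is restored, subadditivity gives
$$W\ge\mathrm H[B']-\mathrm H[B].\tag{S2}$$

We use two standard operations.

*Dephasing.* Tape cells can be dephased at no cost, using phases controlled by a bath with zero Hamiltonian.

*Resetting* [15]. Take a register in state $\sigma$, with Hamiltonian $-\ln\tau$ for a full-rank $\tau$. Swap it in turn with thermal systems in the states $\tau_k=(1-k/n)\sigma+(k/n)\tau$, for $k=1,\dots,n$. The register ends in $\tau$, and the other systems gain energy
$$\frac1n\sum_k\mathrm{Tr}(\tau-\sigma)\ln\tau_k\;\longrightarrow\;\mathrm H[\sigma]-\mathrm H[\tau]\qquad(n\to\infty).$$

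These give a converse to (S2). Suppose that a state $\tau$ and an isometry $SB\to OB'$ produce error strictly below $\epsilon$. Then
$$W_N(\epsilon)\le\mathrm H[B']-\mathrm H[B].\tag{S3}$$
To see this, embed $B$ and $B'$ in one register and extend the isometry to a unitary. Perturb $\tau$ to have full rank, apply the unitary, and reset the register. Error and entropies are continuous in the perturbation.

## II. Information-theoretic tools

**Fidelity** [16]. For positive operators, let $b(\alpha,\beta)^2=\mathrm{Tr}\,\alpha+\mathrm{Tr}\,\beta-2F(\alpha,\beta)$. By Uhlmann's theorem, $b$ is the least distance between purifications. It is a metric, and $b^2\le\|\alpha-\beta\|_1$. For states, $-2\ln F\le D$.

**Continuity** [17]. On states within trace distance $\delta\le1$, the conditional entropy of an $n$-dimensional system varies by at most
$$\eta_n(\delta)=2\delta\ln n+(1+\delta)\ln(1+\delta)-\delta\ln\delta .$$

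**Pinching** [16]. Let $\hat\sigma$ be $\sigma$ pinched by the eigenspaces of $\rho^{\otimes N}$. There are $\nu\le(N+1)^d$ of these. For $\theta>0$, $Q_\theta$ is multiplicative, and
$$\sigma\le\nu\hat\sigma,\qquad Q_\theta(\hat\sigma)\le Q_\theta(\sigma)\le\nu^{1+\theta}Q_\theta(\hat\sigma).\tag{S4}$$

**The function $\Lambda$.** It is analytic, and by Ref. [18],
$$\Lambda(\theta)=\theta\,(W_q+\mathrm H[X])+\tfrac12V\theta^2+O(\theta^3).\tag{S5}$$
Here we used $\sum_xp_xD(\rho_x\|\rho)=W_q+\mathrm H[X]$, which holds because $\rho_x$ and $K_x\rho K_x^\dagger/p_x$ have the same spectrum.

By (S4), $\Lambda$ is a limit of cumulant generating functions, so it is convex. Since $p_x\rho_x\le\rho$, we have $\Lambda(\theta)\le\theta\,\mathrm H[X]$ for all $\theta>0$, and hence $\Lambda'\le\mathrm H[X]$.

If $V>0$, analyticity makes $\Lambda$ strictly convex. Then $W_q<0$, and $r(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ increases strictly from $0$.

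**Frenkel's formula** [19]. For states $\alpha$ and $\beta$,
$$D(\alpha\|\beta)=\int_1^\infty\Big(\frac{\mathrm{Tr}(\alpha-\gamma\beta)_+}{\gamma}+\frac{\mathrm{Tr}(\beta-\gamma\alpha)_+}{\gamma^2}\Big)d\gamma .\tag{S6}$$

**Tail bound** [20]. Let $b_N\to\infty$. Suppose that $b_N^{-1}\ln\mathbb E\,e^{b_NwZ_N}\to\lambda(w)$ for all $w>0$, with $\lambda$ differentiable. Then, for $z<\lambda'(w)$,
$$\liminf_N b_N^{-1}\ln\Pr[Z_N\ge z]\ge\lambda(w)-w\lambda'(w).\tag{S7}$$
Indeed, after tilting by $e^{b_NwZ_N}$, Chernoff's bound shows that $Z_N\to\lambda'(w)$ in probability. Undoing the tilt gives (S7).

**Hirschman's lemma** [21]. Let $\varphi$ be entire, with $|\varphi|\le1$ on the strip $0\le\mathrm{Re}\,z\le1$. For $0<y<1$,
$$\ln|\varphi(y)|\le\frac{\sin\pi y}{2}\int_{-\infty}^{\infty}\frac{\ln|\varphi(it)|}{\cosh\pi t-\cos\pi y}\,dt .\tag{S8}$$
We have dropped the nonpositive contribution of the line $\mathrm{Re}\,z=1$.

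## III. Costs of pure generators

### A. Work and private randomness

For a pure generator, $\omega=\sum_xp_x|\omega_x\rangle\langle\omega_x|\otimes|x\rangle\langle x|$. Each $\omega_x$ is a pure state of $RS'$ with $R$-marginal $\rho_x$.

**Lemma 1.** *Let $\alpha=\sum_xp_x\,\rho_x\otimes\beta_x\otimes|x\rangle\langle x|$ be a state of $RCX$ with $F(\alpha_{RC},\rho\otimes\alpha_C)\ge1-\epsilon$. Then*
$$W_N(\epsilon)\le-\mathrm I[X:C]_\alpha+\eta_{\dim C}(\sqrt{2\epsilon}).$$

*Proof.* Restrict $C$ to the support of $\tau=\alpha_C$. Let $B$ be a thermal copy of $C$ with Hamiltonian $-\ln\tau$. Choose purifications $v_x$ of $\beta_x$ on $BC$. Then
$$\Phi=\sum_x\sqrt{p_x}\,|x\rangle|\omega_x\rangle|v_x\rangle$$
purifies $\alpha_{RC}$, while the initial state purifies $\rho\otimes\tau$. By Uhlmann's theorem, a unitary on $SXB$ produces a state $\Psi$ with $\langle\Phi|\Psi\rangle\ge1-\epsilon$.

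Dephase $X$, and then reset $B$ conditionally on $x$. The error is at most $\epsilon$, and the work approaches $\mathrm H[B|X]_\Psi-\mathrm H[\tau]$. Since $\mathrm H[B|X]_\Phi=\mathrm H[C|X]_\alpha$, continuity gives the claim. ∎

**Lemma 2.** *Write the final state of a protocol with error at most $\epsilon$ as $\Psi=\sum_x|x\rangle\Psi_x$. There are unit vectors $v_x$ on $B'C$ such that $\Phi_x=\sqrt{p_x}\,\omega_x\otimes v_x$ and $\delta_x=\|\Psi_x-\Phi_x\|$ satisfy $\sum_x\delta_x^2\le2\epsilon$. Moreover, with $X$ dephased and $h$ the binary entropy,*
$$W\ge-\mathrm I[X:C]_\Psi-h(2\epsilon)-4\epsilon N\ln d .$$

*Proof.* Dephasing $X$ cannot lower the fidelity with $\omega$. Hence $\sum_x\sqrt{p_x}\,\|\langle\omega_x|\Psi_x\rangle\|\ge1-\epsilon$. Taking $v_x$ parallel to $\langle\omega_x|\Psi_x\rangle$ proves the first claim.

Each $\Psi_x$ is pure on $RS'B'C$, so
$$\mathrm H[B']\ge\mathrm H[B'|X]\ge\mathrm H[C|X]-\mathrm H[RS'|X].$$
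The total weight of the $\Psi_x$ orthogonal to the $\omega_x$ is at most $2\epsilon$. Fano's inequality therefore gives $\mathrm H[RS'|X]\le h(2\epsilon)+2\epsilon\ln d^{2N}$. Combine this with (S2) and $\mathrm H[B]=\mathrm H[C]$. ∎

### B. Upper bounds in Theorem 1

We adapt Hayashi's analysis of privacy amplification [22], letting the key length depend on the word. Fix $\theta\in(0,1]$, and put
$$y_x=\frac1{\nu p_x}\Big(\frac{\theta\epsilon}{Q_\theta(\rho_x)}\Big)^{1/\theta}.$$
Let $m_x$ be the largest power of $2$ not exceeding $\max\{1,y_x\}$. Then $y_x/2\le m_x\le1+y_x$. Also $m_x\le1/p_x$, because $Q_\theta\ge1$.

Let $C$ be classical with $m=\max_xm_x=e^{O(N)}$ values, and let $u$ be its uniform state. Independently for each $x$, split $C$ into $m_x$ equal cells and let $\beta_x$ be uniform on a random cell. Then $\mathbb E\beta_x=u$.

For the state $\alpha$ of Lemma 1, put $\sigma_c=m\sum_xp_x\beta_x(c)\rho_x$, so that
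$$D(\alpha_{RC}\|\rho\otimes u)=\sum_{x,c}p_x\beta_x(c)\,\mathrm{Tr}\,\rho_x(\ln\sigma_c-\ln\rho).$$
Given $\beta_x(c)\ne0$, the mean of $\sigma_c$ is $\rho+p_x(m_x-1)\rho_x$. Operator concavity and monotonicity of the logarithm, together with (S4), give
$$\begin{aligned}
\mathbb E\,D(\alpha_{RC}\|\rho\otimes u)&\le\sum_xp_x\mathrm{Tr}\,\rho_x\big[\ln(\rho+p_xy_x\rho_x)-\ln\rho\big]\\
&\le\sum_xp_x\mathrm{Tr}\,\hat\rho_x\ln\big(1+\nu p_xy_x\hat\rho_x\rho^{-1}\big)\\
&\le\sum_xp_x\,\theta^{-1}(\nu p_xy_x)^\theta Q_\theta(\rho_x)=\epsilon .
\end{aligned}$$
The last line uses $\ln(1+z)\le z^\theta/\theta$.

Fix a choice of cells with $D(\alpha_{RC}\|\rho\otimes u)\le\epsilon$. This divergence equals $\mathrm I[R:C]+D(\alpha_C\|u)$, so both terms are at most $\epsilon$. The first bound verifies the hypothesis of Lemma 1. The second gives $\mathrm I[X:C]\ge\sum_xp_x\ln m_x-\epsilon$. Uniformly in $\theta$, therefore,
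$$W_N(\epsilon)\le N\Big(\frac{\Lambda(\theta)}\theta-\mathrm H[X]\Big)+\frac1\theta\ln\frac1{\theta\epsilon}+O\big(\ln(N+1)+N\sqrt\epsilon\big).$$

With $\epsilon=e^{-Nr}$, this is the upper bound in (3). In the moderate regime, take $\theta=w\sqrt{L/N}$ for fixed $w>0$. By (S5), the excess over $NW_q$ is at most $(wV/2+1/w+o(1))\sqrt{NL}$. The infimum over $w$ gives the upper bound in (2).

### C. Lower bounds in Theorem 1

Diagonalize $\hat\rho_x$ and $\rho$ together. Let $Y_x=\ln(\hat\rho_x(i)/\rho(i))$, where $i$ has distribution $\hat\rho_x$. Then $\mathbb E\,e^{\theta Y_x}=Q_\theta(\hat\rho_x)$. Let $p_*$ be the least single-symbol probability.

**Lemma 3.** *Let $a\ge0$ and $\mu>0$. Let $\mathcal G$ be a set of words on which $t_x:=\Pr[Y_x\ge\ln(4/p_x)-a]\ge\mu$. Every protocol with error at most $\epsilon$ has*
$$\mathrm I[X:C]_\Psi\le a+1+N\ln(1/p_*)\big(2p(\mathcal G^c)+4\epsilon+32\epsilon/\mu\big).$$

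*Proof.* Let $\alpha_x$ be the unnormalized $C$-marginal of $\Psi_x$. Then $\mathrm I[X:C]\le D(\oplus_x\alpha_x\|\oplus_xp_x\tau)$.

Apply (S6). Its second term contributes at most $1$. The first numerator is at most $1$ and decreases in $\gamma$. It vanishes for $\gamma\ge p_*^{-N}$, because $\alpha_x\le\tau$. With $\Pi_x$ the projector onto the positive part of $\alpha_x-e^ap_x\tau$, we obtain
$$\mathrm I[X:C]\le a+1+N\ln(1/p_*)\sum_x\|\Pi_x\Psi_x\|^2 .$$
The definition of $\Pi_x$ also gives $e^ap_x\mathrm{Tr}\,\Pi_x\tau\le\|\Pi_x\Psi_x\|^2$.

For $x\in\mathcal G$, let $T_x$ be the projector on $R$ for the event defining $t_x$. It commutes with $\rho$. Hence $\mathrm{Tr}\,T_x\rho_x=t_x$ and $\mathrm{Tr}\,T_x\rho\le t_xe^ap_x/4$. By (S1),
$$\|T_x\Pi_x\Psi_x\|^2\le\mathrm{Tr}(T_x\rho)\,\mathrm{Tr}(\Pi_x\tau)\le\tfrac14t_x\|\Pi_x\Psi_x\|^2 .$$
On the other hand, $\Phi_x$ is a product across $R$ and $C$, so $\|T_x\Pi_x\Phi_x\|=\sqrt{t_x}\,\|\Pi_x\Phi_x\|$. Two triangle inequalities now give
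$$\sqrt{t_x}\big(\|\Pi_x\Psi_x\|-\delta_x\big)\le\tfrac12\sqrt{t_x}\,\|\Pi_x\Psi_x\|+\delta_x .$$
Thus $\|\Pi_x\Psi_x\|^2\le16\delta_x^2/\mu$.

For $x\notin\mathcal G$, use $\|\Psi_x\|^2\le2p_x+2\delta_x^2$. Summing over $x$ proves the lemma. ∎

Let $\mathcal G$ contain the words whose symbol frequencies are all within $\sqrt{(\ln N)/N}$ of their means. Hoeffding's inequality gives $p(\mathcal G^c)=O(N^{-2})$. Uniformly on $\mathcal G$, and for $\theta>0$ in any bounded range, (S4) gives
$$\begin{aligned}
\ln(1/p_x)&=N\mathrm H[X]+O(\sqrt{N\ln N}),\\
\ln\mathbb E\,e^{\theta Y_x}&=N\Lambda(\theta)+O(\theta\sqrt{N\ln N}+\ln N).
\end{aligned}\tag{S9}$$
By Lemmas 2 and 3, $W_N(\epsilon)\ge-a-O(1)$ whenever $N\epsilon/\mu\to0$. To estimate $\mu$, we apply (S7) along the words of $\mathcal G$ that minimize $t_x$.

*Part (b).* Choose $\theta\in(0,1]$ with $r(\theta)=r$. This $\theta$ attains the minimum in (3), whose value is $\Lambda'(\theta)$. Take $0<\theta'<\theta$ and $z<\Lambda'(\theta')$, and set
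$$a=N(\mathrm H[X]-z)\ge0 .$$
The threshold in Lemma 3 is then $Nz+o(N)$. Equations (S7) and (S9), with $Z_N=Y_x/N$ and $b_N=N$, allow $\mu=e^{-Nr(\theta')-o(N)}$. Since $r(\theta')<r$, we have $N\epsilon/\mu\to0$. Letting $z\uparrow\Lambda'(\theta')$ and then $\theta'\uparrow\theta$ proves (3).

*Part (a).* Suppose that $V>0$. Set $Z_N=(Y_x-N\Lambda'(0))/\sqrt{NL}$ and $b_N=L$. Equations (S5) and (S9), at $\theta=w\sqrt{L/N}$, give $\lambda(w)=Vw^2/2$.

Given $0<z<\sqrt{2V}$, choose $w$ with $z<wV<\sqrt{2V}$, and set
$$a=-NW_q-z\sqrt{NL}.$$
This is positive for large $N$. The threshold for $Z_N$ is $z+o(1)$, so (S7) allows $\mu=e^{-L(Vw^2/2+o(1))}$. Since $Vw^2/2<1$ and $L/\ln N\to\infty$, again $N\epsilon/\mu\to0$. Letting $z\uparrow\sqrt{2V}$ proves (2).

If $V=0$, then (S2), subadditivity, and continuity give $W_N(\epsilon)\ge NW_q-o(1)$, which suffices. ∎

### D. Proof of Theorem 2

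The constraint in (4) is equivalent to $\sum_xp_x\rho_x\otimes\beta_x=\rho\otimes\tau$. Lemma 1 at $\epsilon=0$ therefore shows that $W_N(0)$ is at most the right side of (4).

For the reverse inequality and part (c), we repair an approximate solution of the constraint. For one copy, choose Hermitian operators $J_x$ such that
$$\sum_x\mathrm{Tr}(J_xY)\,p_x\rho_x=Y\qquad\text{for all }Y\in\operatorname{span}\{\rho_x\}.$$
A dual basis, padded with zeros, will do. Put $\kappa=\sum_x\|J_x\|$. Taking $Y=\rho$ shows that $\kappa\ge1$. For $N$ copies, tensor products of the $J_x$ satisfy the same identity, and their norms sum to $\kappa^N$.

Given a protocol with error at most $\epsilon$, let $\beta_x$ be the $C$-marginal of the vector $v_x$ in Lemma 2. By (S1), the operator
$$\Xi=\sum_xp_x\rho_x\otimes(\beta_x-\tau)$$
has $\|\Xi\|_1\le\sqrt{8\epsilon}$. It also satisfies $\mathrm{Tr}_C\,\Xi=0$. Thus the Hermitian operators $\Delta_x=\mathrm{Tr}_R(J_x\Xi)$ are traceless, and $\sum_xp_x\rho_x\otimes\Delta_x=\Xi$.

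Put $Z=\sum_x|\Delta_x|$ and $z=\mathrm{Tr}\,Z\le\kappa^N\sqrt{8\epsilon}$. Then
$$\beta_x'=\frac{\beta_x-\Delta_x+Z}{1+z}$$
are states, and they satisfy the constraint exactly with $\tau'=(\tau+Z)/(1+z)$.

Their ensemble is within trace distance $\delta=z+\sqrt{2\epsilon}$ of the dephased state $\Psi_{XC}$. Continuity of the entropy of $X$, with and without conditioning on $C$, bounds the change in $\mathrm I[X:C]$ by $O(N\delta+\delta\ln(1/\delta))$ for $\delta\le1/2$. This bound does not involve $\dim C$. Lemma 2 now proves (a) and (c), with $r_0=2\ln\kappa$.

For (b), write the constraint as $\sum_xE_x\otimes(\beta_x-\tau)=0$. Tensor products of linearly independent effects are linearly independent. In that case every $\beta_x$ equals $\tau$, and $W_N(0)=0$.

Otherwise, $\sum_xc_xE_x=0$ for some nonzero real vector with $|c_x|\le1$. This vector is not constant. Hence $\beta_x=\frac12\operatorname{diag}(1+c_x,1-c_x)$ is feasible, with $\mathrm I[X:C]>0$.

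Finally, consider the polytope $\{g\ge0:\sum_xg_xE_x=\mathbb 1\}$. Write the all-ones vector as a mixture $\sum_c\tau_cg^c$ of its vertices. Each vertex has at most $d^2$ nonzero entries. The classical states $\beta_x(c)=\tau_cg_x^c$ are then feasible and have $\mathrm H[X|C]\le2\ln d$. ∎

## IV. Costs of general generators

We first check that (1) and (5) agree. For a pure generator, $M$ is block diagonal in $x$, so (5) is the average variance of $M$ in the states $\omega_x$. By the Schmidt decomposition, $M$ acts on $\omega_x$ as $\ln\rho-\ln\rho_x-\ln p_x$. This gives (1).

We also use the standard expansion $\mathcal F(t)=1-Vt^2/2+o(t^2)$ [23]. It shows that $\Gamma(r)>0$ when $V>0$. If $V=0$, then $\mathcal F\equiv1$ and $\Gamma=0$.

### A. Lower bounds in Theorem 3

Take a protocol with error at most $\epsilon>0$. Let $\tau'$ be the final state of $B'$, restricted to its support. Let $\Pi^\perp$ project onto the kernel of $\omega_O$, and define
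$$\omega^*=(1-\epsilon)\,\omega_O+\epsilon\,\Pi^\perp/\dim O,\qquad \Sigma=\ln\rho_R+\ln\tau_C-\ln\omega^*_O-\ln\tau'_{B'} .$$
Since $\|\ln\omega^*\|=O(N+L)$, Eq. (S2) gives
$$\langle\Sigma\rangle_\Psi\le W-NW_q+O\big(\sqrt\epsilon\,(N+L)\big).\tag{S10}$$

Let $\varphi(z)=\langle\Psi|e^{-z\Sigma}|\Psi\rangle$. The state $\Psi$ purifies $\rho\otimes\tau$, so its Schmidt decomposition gives
$$\varphi(1)=\langle\Psi|(\rho\otimes\tau)^{-1}\otimes\omega^*\otimes\tau'|\Psi\rangle\le\mathrm{Tr}(\omega^*\otimes\tau')\le1 .$$
Also $\varphi(0)=1$. Convexity then gives $|\varphi|\le1$ on the strip $0\le\mathrm{Re}\,z\le1$.

Jensen's inequality gives $\ln\varphi(y)\ge-y\langle\Sigma\rangle$. Insert this in (S8), divide by $y$, and let $y\to0$. By Fatou's lemma,
$$\langle\Sigma\rangle\ge\frac\pi2\int_{-\infty}^{\infty}\frac{-\ln|\varphi(it)|}{\cosh\pi t-1}\,dt .\tag{S11}$$

Choose a purification $\Phi$ of $\omega$ with $\|\Phi-\Psi\|\le\sqrt{2\epsilon}$, enlarging the purifying space if needed. On $\Phi$, the operator $e^{-it\Sigma}$ acts as $(e^{-itM})^{\otimes N}$ times a unitary on the purifying system. Uhlmann's theorem therefore gives
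$$|\varphi(it)|\le\min\{1,\ \mathcal F(t)^N+\sqrt{8\epsilon}\}.\tag{S12}$$

Equations (S10)–(S12) bound the work of every protocol. Fatou's lemma, applied with $\epsilon=e^{-Nr}$ or with $\epsilon\to0$ at fixed $N$, proves part (b).

In the moderate regime, substitute $t=w\sqrt{L/N}$. Fatou's lemma gives
$$\liminf\frac{W_N(\epsilon)-NW_q}{\sqrt{NL}}\ge\int_{-\infty}^{\infty}\frac{\min\{Vw^2,1\}}{2\pi w^2}\,dw=\frac2\pi\sqrt V .$$

### B. Upper bound in Theorem 3

We measure the Stinespring environment so as to remove all the variance of $M$ except $V$. We then decouple it from $R$, at a cost that depends on the outcome.

*The measurement.* For one copy, purify $\omega$ as $\psi=\sum_i\sqrt{\lambda_i}\,|i\rangle_{RO}|i\rangle_A$. Following the purification formula for Fisher information [23], define a Hermitian operator on $A$ by
$$G_{ji}=-\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}M_{ij},$$
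with $G_{ji}=0$ if $\lambda_i=\lambda_j=0$. Apart from those vanishing terms, the $(i,j)$ component of $(M+G)\psi$ is
$$M_{ij}\sqrt{\lambda_j}\,\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}.$$
So $M+G$ has mean $0$ and variance $V$, and $\langle G\rangle=-\langle M\rangle=W_q$. Pad $A$ so that $\ln\dim A\ge\|G\|$.

Now pass to $N$ copies, summing $M$ and $G$ over them. Let $n=\dim A^{\otimes N}$. The sum $G$ has $\nu'=\mathrm{poly}(N)$ distinct eigenvalues $g$, with projectors $P_g$.

Put $\epsilon'=\epsilon/10$. By Bernstein's inequality, $\Pr[M+G<-a]\le\epsilon'$ for some $a=\sqrt{2NVL}+O(L+\sqrt{N})$. Let $\xi$ be the projection of $\psi$ onto $M+G\ge-a$, so that $\|\psi-\xi\|^2\le\epsilon'$.

Write $\rho=\sum_yy\,\Pi_y$ spectrally. Then
$$P_g\xi=\sum_y\Pi_yP_g\{\omega_O\le ye^{g+a}\}\psi ,$$
where braces denote a spectral projector. By the Schmidt decomposition, the $RA$-marginal of the $y$th term is at most $ye^{g+a}\,\Pi_y\otimes\mathbb 1$. There are $\nu$ terms, so the $RA$-marginal $\zeta_g$ of $P_g\xi$ satisfies
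$$\zeta_g\le\nu e^{g+a}\,\rho\otimes\mathbb 1 .\tag{S13}$$

*Decoupling.* Let $u=\mathbb 1/n$, and put $n_g=\lceil n\nu\nu'e^{g+a}/\epsilon'^2\rceil$. For each $g$, draw $n_g$ independent uniform Weyl unitaries $U_{gk}$ on $A$. The operator
$$\Delta_g=\frac1{n_g}\sum_kU_{gk}\zeta_gU_{gk}^\dagger-(\zeta_g)_R\otimes u$$
has mean zero.

We use the usual second-moment estimate [24]. With $\sigma=\rho\otimes u$, Hölder's inequality gives $\|\Delta_g\|_1\le\|\sigma^{-1/4}\Delta_g\sigma^{-1/4}\|_2$. Independence and (S13) then give
$$\mathbb E\|\Delta_g\|_1^2\le\frac{\mathrm{Tr}(\sigma^{-1/2}\zeta_g\sigma^{-1/2}\zeta_g)}{n_g}\le\frac{\epsilon'^2}{\nu'}\,\mathrm{Tr}\,\zeta_g .$$
By Cauchy–Schwarz, some choice of unitaries has $\sum_g\|\Delta_g\|_1\le\epsilon'$. Fix such a choice.

*The protocol.* With $C\cong A$, define an isometry from $A$ to $CB'$ by
$$\mathcal V=\sum_{g,k}n_g^{-1/2}\,U_{gk}P_g\otimes|g,k\rangle_{B'} ,$$
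and set $\Phi=\mathcal V\psi$. Consider in turn
$$\Phi_{RC},\qquad(\mathcal V\xi)_{RC},\qquad\xi_R\otimes u,\qquad\rho\otimes u .$$
Each is within distance $b\le\sqrt{\epsilon'}$ of the next.

Start $B$ in the state $u$, and enlarge $B'$ to dimension at least $n$. Uhlmann's theorem gives an isometry $SB\to OB'$ whose output $\Psi$ satisfies $\|\Psi-\Phi\|\le3\sqrt{\epsilon'}$. Since $\Phi_{RO}=\omega$, the error is at most $9\epsilon'/2<\epsilon$.

The padding of $A$ ensures that $ne^g\ge1$, so rounding $n_g$ up costs at most a factor of $2$. Therefore
$$\mathrm H[B']_\Phi\le\ln\nu'+\sum_g\|P_g\psi\|^2\ln n_g\le\ln n+NW_q+a+O(L+\ln N).$$
Because $\ln\dim B'=O(N)$, passing from $\Phi$ to $\Psi$ changes this entropy by $o(1)$. Finally, $\mathrm H[B]=\ln n$, so (S3) gives the upper bound in (6). ∎

## V. Example generators

It remains to prove Proposition 4. Let $s$ denote an $N$-tuple of signal labels, with stationary probability $\pi_s$. Purify the input as $\sum_s\sqrt{\pi_s}\,|s\rangle|\psi_s\rangle$. Measuring the reference in the label basis cannot lower fidelity, which proves $W_N^{\rm sig}(\epsilon)\le W_N(\epsilon)$.

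For the other inequality, let $U$ be a Stinespring isometry of a protocol with signal error at most $\epsilon$. Uhlmann's theorem gives unit vectors $v_{xs}$ such that
$$U\psi_s=\sum_x\sqrt{\Pr(x|s)}\,\psi_{f(s,x)}|x\rangle v_{xs}+e_s,\qquad\sum_s\pi_s\|e_s\|^2\le2\epsilon .$$

Write $\Omega_{s\hat s}=\langle\psi_s|\psi_{\hat s}\rangle$. The q-machine obeys
$$\Omega_{s\hat s}=\sum_x\sqrt{\Pr(x|s)\Pr(x|\hat s)}\;\Omega_{f(s,x)f(\hat s,x)} ,$$
and $U$ also preserves inner products. Subtracting the two expressions and taking real parts gives
$$\sum_x\sqrt{\Pr(x|s)\Pr(x|\hat s)}\;\Omega_{f(s,x)f(\hat s,x)}\,\|v_{xs}-v_{x\hat s}\|^2\le2\big(\|e_s\|+\|e_{\hat s}\|\big).\tag{S14}$$
By hypothesis, every term is nonnegative. Suppose that $s$ and $\hat s$ differ at only one site and that both can emit $x$. Then the coefficient in (S14) is at least $c'\Pr(x|s)$, with $c'>0$ independent of $N$. The ratio $\pi_s/\pi_{\hat s}$ is also bounded.

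Draw $(s,x)$ with probability $\pi_s\Pr(x|s)$. Given $x$, the coordinates of $s$ are independent. Let $s^{(i)}$ be $s$ with coordinate $i$ resampled given $x$. Averaging (S14) gives
$$\mathbb E\|v_{xs}-v_{xs^{(i)}}\|^2=O(\sqrt\epsilon).$$
Let $\hat s$ be a conditionally independent copy of $s$. The Efron–Stein inequality, applied to each component of the vectors, gives
$$\mathbb E\|v_{xs}-v_{x\hat s}\|^2\le\sum_i\mathbb E\|v_{xs}-v_{xs^{(i)}}\|^2=O(N\sqrt\epsilon).$$

Choosing the best $\hat s$ for each $x$ yields unit vectors $v_x$ with $\mathbb E\|v_{xs}-v_x\|^2=O(N\sqrt\epsilon)$. The protocol's output on the purified input is therefore within squared distance $O(N\sqrt\epsilon)$ of
$$\sum_{s,x}\sqrt{\pi_s\Pr(x|s)}\;|s\rangle\,\psi_{f(s,x)}\,|x\rangle\,v_x .$$
Once $X$ is dephased, the $RO$-marginal of this state is exactly $\omega$. Dephasing costs no work, so $W_N(cN\sqrt\epsilon)\le W_N^{\rm sig}(\epsilon)$. ∎
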